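\documentclass[a4paper,11pt]{article}

\usepackage[paper=a4paper,left=3.2cm,right=3.2cm,top=3.5cm,bottom=3.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Approximate Equilibria in Games with Few Winners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study approximate Nash equilibria of winner-takes-all games with
any number $k$ of players. These are the games that were used to show
that strategies of constant support cannot guarantee regret below
$1-\frac1k$. We show that a $\frac12$-Nash equilibrium can
nevertheless be found in polynomial time, whatever the value of $k$,
from a payoff table or from a game tree with perfect recall. For normal
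form games with $n$ strategies per player, a randomised algorithm finds
a $(\frac12+\delta)$-well-supported equilibrium with
$kn\cdot\poly(\log kn,1/\delta)$ payoff queries. For game trees the
constant $\frac12$ is optimal: assuming the Exponential Time Hypothesis
for PPAD, no polynomial-time algorithm guarantees a constant below
$\frac12-\frac1k$ for any fixed $k\ge3$, or below $1-\frac2k$ if there
are two winners. Finally, in normal form games with at most $w$
winners, an $\epsilon$-well-supported equilibrium can be found with
$(kn)^{O(w/\epsilon)}$ queries, in time quasi-polynomial in $kn$ for
fixed $w$ and $\epsilon$.
\end{abstract}

\section{Introduction}

Consider a game with $k\ge2$ players, in which player $i$ has a finite
set $S_i$ of pure strategies and receives a payoff $u_i(s)\in[0,1]$ at
each profile $s\in S=S_1\times\cdots\times S_k$. When the game is in
normal form we take $|S_i|=n$ for all $i$. The game is {\em
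winner-takes-all} if every outcome pays 1 to one player and 0 to the
rest. We allow chance to take part in deciding the outcome, so that
$u_i(s)$ is the probability that $i$ wins.

A mixed profile $x=(x_1,\ldots,x_k)$ consists of independent
distributions on the sets $S_i$, and $u_i(x)$ is the expected payoff
under $x$. We write $x[y_i]$ for the profile in which player $i$ has
switched to $y_i$, and $x[y_i,y_j]$ when two players have switched. The
{\em best-response value} of player $i$ is
$v_i(x)=\max_{a\in S_i}u_i(x[a])$, and her {\em regret} is
$v_i(x)-u_i(x)$. The profile is an {\em $\epsilon$-Nash equilibrium} if
no regret exceeds $\epsilon$. It is an {\em $\epsilon$-well-supported
equilibrium} if it meets the stronger condition that
$u_i(x[a])\ge v_i(x)-\epsilon$ whenever $x_i(a)>0$.

\subsection{Recent work}

Briest, Goldberg and R\"oglin~\cite{BGR08}, and independently H\'emon,
de Rougemont and Santha~\cite{HRS08}, proved that $1-\frac1k$ is the
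best regret that strategies of constant support can guarantee. The
lower bound of~\cite{BGR08} is proved for winner-takes-all games. That
paper asks how much more a polynomial-time algorithm can achieve with
unrestricted supports, and points out that the linear programs used for
two players are no longer available.

For general games the gains have been small. With three players one can
reach $\frac12+\delta$~\cite{LLD25}, and for large $k$, Tang, Ding and
Fang~\cite{TDF26} reach $1-\sigma/k$ for a constant $\sigma>1$. There
is a reason why such bounds tend to 1. Rubinstein~\cite{R16} showed that
some constant $\epsilon>0$ requires quasi-polynomial time for two
players, assuming the Exponential Time Hypothesis (ETH) for PPAD. Under
the same hypothesis, Deng, Li, Wang and Zhang~\cite{DLWZ26} recently
showed that every $\epsilon<1$ is intractable once $k$ is a large
enough constant. Their games have payoffs 0 and 1, but many players can
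win at once. If $k$ grows and the payoffs are given by an oracle, then
a small constant $\epsilon$ already requires $2^{\Omega(k)}$
queries~\cite{R16}.

A guarantee of $\frac12+\delta$ for any number of players is known for
polymatrix games~\cite{DFSS17}, by an extension of the descent method of
Tsaknakis and Spirakis~\cite{TS08}. In those games the payoffs are sums
of two-player terms. In a winner-takes-all game the winner may depend on
all $k$ choices in an arbitrary way. These games belong to the ranking
games of Brandt et al.~\cite{BFHS09}, who studied their exact
solutions. We know of no earlier polynomial-time guarantee for them
that stays bounded away from 1 as $k$ grows.

\subsection{Our Results}

We show that in a winner-takes-all game, regret
$\frac12(1-\frac1k)+\delta$ can be reached in polynomial time
(Theorem~\ref{thm:regret}). Up to $\delta$, this is half of what
constant support allows. The number of players need not be constant,
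and the game may be given by a table, by a tree with perfect recall, or
by a payoff oracle. In the last case the algorithm is randomised, and
for fixed $\delta$ it reads only about $kn$ of the $n^k$ outcomes.

A second algorithm gives a $k$-player counterpart to solving a zero-sum
game (Theorem~\ref{thm:ws}). It finds a profile in which no player can
win with probability above $\frac12+\delta$ by any deviation, except
possibly for one player whose regret is at most $\delta$. In normal form
this yields a $(\frac12+\delta)$-well-supported equilibrium.

Both algorithms decrease a potential by small steps towards good
responses. This follows~\cite{TS08,DFSS17} and the analysis of
best-response dynamics in zero-sum games~\cite{HS06}. What makes it
work for $k$ players is that the first-order effect of a step on a
best-response value involves just two players: the one who responds and
the one who has moved. These two cannot both win.

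For game trees we prove that $\frac12$ is the best constant that holds
for all $k$, assuming ETH for PPAD (Corollary~\ref{cor:threshold}).
Under the same assumption we find the exact threshold for the {\em
average} regret in game trees, for every $k\ge3$ and every list of
prizes. It is the mean of the top two prizes minus the mean of all the
prizes.

Lastly we consider arbitrary accuracy in normal form. If the total
payoff is bounded, then for every fixed $\epsilon$ the query complexity
is polynomial and the running time is quasi-polynomial in $kn$
(Theorem~\ref{thm:few}). We do not prove that $\frac12$ is optimal for
polynomial time in normal form. There our hardness result covers only
small $\epsilon$.

\section{Details of Results}

\subsection{Solutions in Polynomial Time}

The algorithms use just one property of the payoffs.

\begin{definition}
A game has {\em pair bound} $\theta\in(0,1]$ if
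$u_i(s)+u_j(s)\le2\theta$ for all $s\in S$ and all $i\ne j$.
\end{definition}

The same inequality then holds at mixed profiles. Winner-takes-all
games have pair bound $\frac12$. We take $\theta$ to be a given rational
number, and the accuracy $\delta$ to be the reciprocal of a positive
integer.

\begin{definition}
We say that a profile can be found {\em efficiently} if both of the
following hold.
\begin{enumerate}
\item Given a payoff table, or an extensive form game tree with perfect
recall, it can be found deterministically in time polynomial in the
input length and $1/\delta$.
\item Given an oracle that returns the payoffs at any pure profile of a
normal form game, it can be found with probability at least $0.99$ in
time $\poly(k,n,1/\delta)$, using $kn\cdot\poly(\log kn,1/\delta)$
queries.
\end{enumerate}
\end{definition}

For a tree, $S_i$ is the set of reduced pure strategies of player $i$,
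and mixed strategies are stored as realisation plans~\cite{vS96}. Put
$N=\sum_i|S_i|$. For a tree $N$ may be exponential, but $\ln N$ is
polynomial in the input length.

Fix an integer $\eta\ge1$. For a vector $z$ with at most $N$
coordinates, define its soft maximum and its {\em Gibbs distribution} by
\[
\Phi(z)=\frac1\eta\ln\sum_c e^{\eta z_c},\qquad
p^*(c)=e^{\eta(z_c-\Phi(z))}\enspace.
\]
We call a distribution $p$ {\em $\zeta$-Gibbs} for $z$ if
$\|p-p^*\|_1\le\zeta$.

\begin{lemma}\label{lem:soft}
If $\|z\|_\infty\le1$ and $p$ is $\zeta$-Gibbs for $z$, then for every
vector $h$,
\begin{gather}
\max_c z_c\le\Phi(z)\le\ip{p}{z}+\zeta+\frac{\ln N}{\eta}\enspace,
\label{eq:soft1}\\
\Phi(z+h)\le\Phi(z)+\ip{p}{h}+\zeta\|h\|_\infty
+\frac\eta2\|h\|_\infty^2\enspace.\label{eq:soft2}
\end{gather}
\end{lemma}

\begin{proof}
The lower bound on $\Phi(z)$ is immediate. Also
$\Phi(z)=\ip{p^*}{z}+H(p^*)/\eta$, where the entropy $H(p^*)$ is at
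most $\ln N$. By Hoeffding's lemma,
\[
\Phi(z+h)-\Phi(z)=\frac1\eta\ln\sum_cp^*(c)e^{\eta h_c}
\le\ip{p^*}{h}+\frac\eta2\|h\|_\infty^2\enspace.
\]
Replacing $p^*$ by $p$ accounts for the terms in $\zeta$.
\end{proof}

We apply this to two vectors indexed by the pairs $(i,a)$ with
$a\in S_i$, namely
\[
z_{i,a}(x)=u_i(x[a]),\qquad r_{i,a}(x)=u_i(x[a])-u_i(x)\enspace.
\]
We write $z_i(x)$ for the part of $z(x)$ that belongs to player $i$.

Any distribution $p$ on these pairs can be written as
$p(i,a)=\lambda_ib_i(a)$, where $\lambda$ is a distribution on the
players and $b_i$ is a mixed strategy of player $i$. For
$\tau\in[0,1]$, a {\em $\tau$-step towards $p$} replaces $x$ by the
profile $x'$ with
\[
x'_i=(1-\tau\lambda_i)x_i+\tau\lambda_ib_i\qquad(i=1,\ldots,k)\enspace.
\]

\begin{lemma}\label{lem:step}
For every $f:S\to[0,1]$, extended to mixed profiles by expectation, we
have $|f(x')-f(x)|\le\tau$ and
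\begin{equation}\label{eq:taylor}
\Bigl|f(x')-f(x)-\tau\sum_j\lambda_j\bigl(f(x[b_j])-f(x)\bigr)\Bigr|
\le\tau^2\enspace.
\end{equation}
If the game has pair bound $\theta$, then
\begin{equation}\label{eq:key}
\ip{p}{z(x')-z(x)}\le
\tau\sum_i\lambda_i(1-\lambda_i)\bigl(\theta-u_i(x[b_i])\bigr)+\tau^2
\enspace.
\end{equation}
\end{lemma}

\begin{proof}
Let $g(t)=f(x+t(x'-x))$ for $t\in[0,1]$. By multilinearity, $g'(t)$ is a
sum over $j$ of $\tau\lambda_j$ times a difference of two values of
$f$, so $|g'(t)|\le\tau$. Likewise $g''(t)$ is a sum over ordered pairs
$i\ne j$ of $\tau^2\lambda_i\lambda_j$ times a second difference of $f$,
so $|g''(t)|\le2\tau^2$. Taylor's theorem gives the first two claims.

Now apply \eqref{eq:taylor} to $f(s)=u_i(s[b_i])$. This function does
not depend on $s_i$, so the term $j=i$ vanishes. Multiplying by
$\lambda_i$ and summing over $i$ gives
\[
\ip{p}{z(x')-z(x)}\le\tau\sum_{i\ne j}\lambda_i\lambda_j
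\bigl(u_i(x[b_i,b_j])-u_i(x[b_i])\bigr)+\tau^2\enspace.
\]
The terms $(i,j)$ and $(j,i)$ have equal weight and refer to the same
profile $x[b_i,b_j]$, at which $u_i+u_j\le2\theta$. So the sum does not
decrease if every $u_i(x[b_i,b_j])$ is replaced by $\theta$. This is
\eqref{eq:key}.
\end{proof}

The next lemma deals with implementation. A {\em round} consists of
one $\tau$-step and a constant number of the following operations, each
at the current profile or at a profile $x[b_i]$ formed from it.
\begin{enumerate}
\item[(a)] Find a $\zeta$-Gibbs distribution for $z$, for $r$, or for
each of $z_1,\ldots,z_k$.
\item[(b)] Find for each player $j$ a pure strategy $a_j$ and a number
$\hat v_j$ that is within $\zeta$ both of her best-response value and of
the payoff of $a_j$.
\end{enumerate}

\begin{lemma}\label{lem:impl}
Suppose that $\eta$, $1/\zeta$, $1/\tau$ and the number of rounds are
integers bounded by $\poly(\ln N,1/\delta)$. Then the rounds can be
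carried out efficiently, starting from any pure profile. In normal form
we also obtain every $z_{i,a}$ to within $\zeta$.
\end{lemma}

\begin{proof}
With a table, we compute $z$ and $r$ exactly and round the Gibbs
probabilities to dyadic rationals.

With an oracle, put $\xi=\zeta/(10\eta)$. We draw pure profiles $s$ from
the mixed profile in question, and for each one we query all $kn$
profiles $s[a]$. By Hoeffding's inequality and a union bound,
$\poly(\log kn,1/\delta)$ draws per operation give every $z_{i,a}$ to
within $\xi$ throughout the run, with probability $0.99$. Since
$u_i(x)=\sum_ax_i(a)z_{i,a}(x)$, we get every $r_{i,a}$ to within
$2\xi$. The Gibbs probabilities are then correct up to a factor
$e^{\pm4\eta\xi}$. This is an $\ell_1$ error of at most $\zeta/2$, which
leaves room for rounding. For (b) we take each player's largest
estimate.

For a tree we use the sequence form~\cite{vS96}, and compute Gibbs
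distributions by dynamic programming as in~\cite{FLLK22}. Fix player
$i$. One pass over the leaves gives a number $g(\sigma)\in[0,1]$ for each
sequence $\sigma$ of her moves, such that $z_{i,a}$ is the sum of
$g(\sigma)$ over the sequences played by $a$. Let $\sigma_I$ be the
sequence that leads to her information set $I$, and define
\[
Z(\sigma)=e^{\eta g(\sigma)}\prod_{I:\,\sigma_I=\sigma}Z(I),\qquad
Z(I)=\sum_{c\text{ a move at }I}Z(\sigma_Ic)\enspace.
\]
By induction from the leaves, $Z(\emptyset)=\sum_ae^{\eta z_{i,a}}$, and
the Gibbs distribution for $z_i$ is the behaviour strategy that chooses
$c$ at $I$ with probability $Z(\sigma_Ic)/Z(I)$. This gives $b_i$. The
weight $\lambda_i$ is proportional to $Z(\emptyset)$ in the case of $z$,
and to $e^{-\eta u_i(x)}Z(\emptyset)$ in the case of $r$. The recursion
only adds and multiplies numbers in $[1,Ne^\eta]$, so polynomially many
bits of precision suffice. We round $\lambda$ and the move
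probabilities to dyadic rationals. The resulting $\ell_1$ error is at
most the sum of the rounding errors. Operation (b) is the usual backward
induction.

In all three cases a step adds only polynomially many bits to the
common denominator of the stored profile.
\end{proof}

\begin{theorem}\label{thm:regret}
In a $k$-player game with pair bound $\theta$, a
$\bigl(\theta(1-\frac1k)+\delta\bigr)$-Nash equilibrium can be found
efficiently.
\end{theorem}

\begin{proof}
Put $\alpha=\zeta=\delta/10$, $\eta=\lceil\alpha^{-1}\ln N\rceil$,
$\tau=\alpha/\eta$ and $T=\lceil\tau^{-1}\ln(1/\alpha)\rceil$. Start
from any pure profile $x$ and repeat the following $T$ times.
\begin{enumerate}
\item Find a $\zeta$-Gibbs distribution $p$ for $r(x)$.
\item Take a $\tau$-step towards $p$.
\end{enumerate}

Consider one step from $x$ to $x'$, and let $h=r(x')-r(x)$. By
Lemma~\ref{lem:step}, $\|h\|_\infty\le2\tau$. Apply \eqref{eq:taylor} to
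$u_i$ and drop the non-negative terms $u_i(x[b_j])$ with $j\ne i$. This
gives
\[
u_i(x')-u_i(x)\ge\tau\bigl(\lambda_iu_i(x[b_i])-u_i(x)\bigr)-\tau^2
\enspace.
\]
Multiply by $\lambda_i$, sum over $i$, and subtract the result from
\eqref{eq:key}. We obtain
\begin{align*}
\ip{p}{h}&\le\tau\Bigl(\theta\sum_i\lambda_i(1-\lambda_i)
-\sum_i\lambda_i\bigl(u_i(x[b_i])-u_i(x)\bigr)\Bigr)+2\tau^2\\
&\le\tau\Bigl(\theta\bigl(1-\tfrac1k\bigr)-\ip{p}{r(x)}\Bigr)+2\tau^2
\enspace,
\end{align*}
because $\sum_i\lambda_i^2\ge1/k$. By \eqref{eq:soft1},
$\ip{p}{r(x)}\ge\Phi(r(x))-2\alpha$. Now use \eqref{eq:soft2}, together
with $\tau\le\alpha$ and $\eta\tau=\alpha$:
\[
\Phi(r(x'))\le(1-\tau)\Phi(r(x))
+\tau\Bigl(\theta\bigl(1-\tfrac1k\bigr)+8\alpha\Bigr)\enspace.
\]
Initially $\Phi\le1+\alpha\le2$, and $(1-\tau)^T\le\alpha$. So at the
end $\Phi\le\theta(1-\frac1k)+10\alpha$. By \eqref{eq:soft1} this bounds
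every regret. Lemma~\ref{lem:impl} gives the running time.
\end{proof}

Taking $\theta=\frac12$ and $\delta=\frac1{2k}$, we get the following.

\begin{corollary}\label{cor:half}
A $\frac12$-Nash equilibrium of a winner-takes-all game with any number
of players can be found in deterministic polynomial time from a table
or a tree with perfect recall. It can be found in randomised time
$\poly(k,n)$ from a payoff oracle.
\end{corollary}

Next we push down the best-response values themselves. One player has
to be exempt, since she may be able to win whatever the others do. In
\eqref{eq:key} this shows up as a lack of progress when $\lambda$ is
concentrated on one player, and that case needs a different step.

\begin{theorem}\label{thm:ws}
In a game with pair bound $\theta$, one can efficiently find a profile
in which all players but at most one have best-response value at most
$\theta+\delta$, and the exceptional player, if there is one, has regret
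at most $\delta$. In normal form, the profile can also be made a
$(\theta+\delta)$-well-supported equilibrium.
\end{theorem}

\begin{proof}
Put $\alpha=\delta/5$, $\zeta=\alpha^2/20$,
$\eta=\lceil\alpha^{-1}\ln(N/\zeta)\rceil$ and $\tau=\zeta/\eta$. Start
from any pure profile $x$ and repeat the following.
\begin{enumerate}
\item If $\hat v_j\le\theta+3\alpha$ at $x$ for all $j$, output $x$.
Otherwise find a $\zeta$-Gibbs distribution $p(i,a)=\lambda_ib_i(a)$ for
$z(x)$.
\item If $\lambda_i\le1-\alpha/2$ for all $i$, take a $\tau$-step
towards $p$.
\item If instead $\lambda_i>1-\alpha/2$ for some $i$, perform operation
(b) at $x[b_i]$. If $\hat v_j\le\theta+\alpha$ for all $j\ne i$, output
$x[b_i]$. Otherwise choose $j\ne i$ with $\hat v_j>\theta+\alpha$,
replace $x_j$ by $(1-\tau)x_j+\tau a_j$, and leave the rest of $x$
unchanged.
\end{enumerate}

Suppose that a round gets past the test in step 1, and write $z=z(x)$.
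Then $\max z>\theta+2\alpha$. Call a pair $(i,a)$ {\em bad} if
$z_{i,a}<\max z-\alpha$. The bad pairs have Gibbs probability at most
$Ne^{-\eta\alpha}\le\zeta$, so they have probability at most $2\zeta$
under $p$. Every other pair has $\theta-z_{i,a}<-\alpha$, while a bad
pair has $\theta-z_{i,a}\le2-\alpha$. Hence, for any numbers
$m_i\in[0,1]$,
\begin{equation}\label{eq:bad}
\sum_im_i\lambda_i\bigl(\theta-u_i(x[b_i])\bigr)
=\sum_{i,a}m_i\,p(i,a)(\theta-z_{i,a})
\le-\alpha\sum_im_i\lambda_i+4\zeta\enspace.
\end{equation}

We show that every update decreases $\Phi(z)$. Let $h$ be the change in
$z$, so that $\|h\|_\infty\le\tau$. In step 2 we have
$\sum_i\lambda_i(1-\lambda_i)\ge\alpha/2$. Then \eqref{eq:key}, and
\eqref{eq:bad} with $m_i=1-\lambda_i$, give
\begin{equation}\label{eq:progress}
\ip{p}{h}\le\tau\bigl(-\alpha^2/2+4\zeta\bigr)+\tau^2
=-6\zeta\tau+\tau^2\enspace.
\end{equation}
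In step 3 the chosen player $j$ has $u_j(x[b_i,a_j])>\theta$, so
$u_i(x[b_i,a_j])<\theta$ by the pair bound. The coordinates of player
$i$ therefore contribute
\[
\tau\lambda_i\bigl(u_i(x[b_i,a_j])-u_i(x[b_i])\bigr)
\le\tau\lambda_i\bigl(\theta-u_i(x[b_i])\bigr)
\le\tau\bigl(-\alpha(1-\alpha/2)+4\zeta\bigr)
\]
to $\ip{p}{h}$. Here we used \eqref{eq:bad} with $m_i=1$ and all other
coefficients zero. The remaining coordinates contribute at most
$\tau\alpha/2$. Since $\alpha\le\frac12$, we have
$-\alpha(1-\alpha/2)+\alpha/2\le-\alpha^2/2$, and \eqref{eq:progress}
holds again.

By \eqref{eq:soft2}, in both cases $\Phi(z)$ changes by at most
\[
-6\zeta\tau+\tau^2+\zeta\tau+\eta\tau^2/2\le-3\zeta\tau\enspace.
\]
As $0\le\Phi(z)\le2$, the algorithm stops within
$1/(\zeta\tau)=O(\delta^{-5}\log(N/\delta))$ rounds, and
Lemma~\ref{lem:impl} applies. (With an oracle we cut off the run after
this many rounds.)

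If it stops in step 1, all best-response values are at most
$\theta+4\alpha$. If it stops in step 3, those of the players $j\ne i$
are at most $\theta+2\alpha$. In that case $b_i$ gives probability at
most $2\zeta/\lambda_i\le\alpha$ to strategies with payoff below
$v_i(x)-\alpha$, since these form bad pairs. So player $i$ has regret at
most $2\alpha$.

It remains to make the profile well-supported in normal form. Payoffs
are non-negative, so a player whose best-response value is at most
$\theta+\delta$ meets the condition whatever she plays. For the
exceptional player $i$, delete from $b_i$ each strategy whose estimated
payoff is more than $3\alpha$ below her largest estimate, and
renormalise. The deleted strategies have payoff below $v_i(x)-\alpha$,
so their total probability is at most $\alpha$. The other players'
best-response values thus rise by at most $\alpha$. Every strategy that
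is kept has payoff at least $v_i(x)-5\alpha=v_i(x)-\delta$.
\end{proof}

If all players move at the same rate, the process is smooth fictitious
play with a constant step size. We analyse it because its guarantee
will turn out to be exactly optimal.

\begin{theorem}\label{thm:avg}
In a game with pair bound $\theta$, a profile $x$ with
$\frac1k\sum_iv_i(x)\le\theta+\delta$ can be found efficiently.
\end{theorem}

\begin{proof}
Use the parameters of Theorem~\ref{thm:regret}. In each of $2T$ rounds,
let $b_i$ be $\zeta$-Gibbs for $z_i(x)$, let $\lambda_i=1/k$, and take a
$\tau$-step. Put $\Psi(x)=\frac1k\sum_i\Phi(z_i(x))$ and
$\tau'=\tau(1-\frac1k)\ge\tau/2$. By \eqref{eq:soft1},
$u_i(x[b_i])\ge\Phi(z_i(x))-2\alpha$. Averaging \eqref{eq:soft2} over the
players and using \eqref{eq:key}, we get
\[
\Psi(x')\le\Psi(x)+\tau'\bigl(\theta-\Psi(x)+2\alpha\bigr)
+\tfrac52\alpha\tau
\le(1-\tau')\Psi(x)+\tau'(\theta+7\alpha)\enspace.
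\]
Initially $\Psi\le2$, and $(1-\tau')^{2T}\le\alpha$. At the end,
therefore, $\frac1k\sum_iv_i(x)\le\Psi(x)\le\theta+9\alpha$.
\end{proof}

\subsection{Lower Bounds for Game Trees}

We now show that in game trees it is hard to hold even one player to a
best-response value below $\theta$ by any constant.

\begin{definition}
Fix rational {\em prizes} $1\ge w_1\ge\cdots\ge w_k\ge0$ with $w_1>0$. A
{\em contest} is a game tree with perfect recall in which the payoffs at
every leaf are a permutation of the prizes. We write
$\theta=(w_1+w_2)/2$ and $\bar w=\frac1k\sum_iw_i$.
\end{definition}

A contest has pair bound $\theta$, and the average regret of its
players at $x$ is $\frac1k\sum_iv_i(x)-\bar w$.

We reduce from two-player Bayesian games. In such a game chance draws a
pair of types $(t_1,t_2)$ from a given distribution. Each player sees
her own type and chooses an action, and the payoffs $U_1,U_2\in[0,1]$
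are read from a table indexed by the types and actions. Regret is
measured in expectation over the types. Bimatrix games are the case of
a single type.

The construction uses a third player who proposes deviations for the
other two. This is the ``kibitzer'' of Borgs et al.~\cite{BCIKMP10}.
Repeated versions of it were used in~\cite{FGK23,PR24} to prove hardness
of no-regret learning. We use it to eliminate one player out of every
three.

\begin{theorem}\label{thm:hard}
Fix $k\ge3$, a list of $k$ prizes, and $\gamma,\delta\in(0,1)$. From a
two-player Bayesian game ${\cal B}$ one can construct in polynomial time
a contest with these prizes and with the following property. From any
profile $x$ in which some player has $v_i(x)\le\theta-\delta$, a
$\gamma$-Nash equilibrium of ${\cal B}$ can be computed in polynomial
time.
\end{theorem}

\begin{proof}
We may take $\gamma$ to be rational. Put
$T=\lceil128\gamma^{-2}\ln(k^2/\delta)\rceil$. Every set of three players
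plays a {\em match}, and the matches take place in a fixed order. In
increasing order of index, the three members of a match act as
contestant 1, contestant 2 and judge. A match consists of $T$ stages of
the following form.
\begin{enumerate}
\item Chance draws types $(t_1,t_2)$ as in ${\cal B}$, and independently
a uniform $c\in\{1,2\}$.
\item Contestant 1 sees $t_1$ and chooses an action $a_1$. Contestant 2
sees $t_2$ and chooses $a_2$. The judge sees $(c,t_c)$ and proposes an
action $a'_c$ for contestant $c$. None of them sees the others' choices.
\item Contestant $c$ is {\em charged} the amount, in $[-1,1]$, by which
$U_c$ would increase if $a_c$ were replaced by $a'_c$. The other
contestant is charged 0.
\item The types, $c$ and the three choices are announced to all players.
\end{enumerate}
At the end of a match, a contestant is {\em disqualified} if her total
charge in it exceeds $\gamma T/8$. If neither contestant is
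disqualified in this match, the judge is. Disqualified players still
play their later matches.

Every match disqualifies one of its members, so at most two players are
never disqualified. Extend these players to a pair by a fixed rule. A
fair coin decides which member of the pair gets $w_1$ and which gets
$w_2$. The other prizes go to the other players in order of index. This
game has perfect recall. It has a constant number of stages, so its size
is polynomial in that of ${\cal B}$.

Given $x$, convert it to equivalent behaviour strategies, defined at
every information set. At the start of a stage the whole history $H$ is
public. The contestants' behaviour in the stage that follows $H$ is a
strategy profile $y^H$ of ${\cal B}$. We test all the polynomially many
profiles $y^H$, and output one that is a $\gamma$-Nash equilibrium.

Suppose that there is none. We show that $v_i(x)>\theta-\delta$ for
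every player $i$, which proves the theorem. Let $i$ deviate as follows.
As a contestant after history $H$, she plays a best response in
${\cal B}$ to the other contestant's strategy in $y^H$. As judge, she
proposes the action of a best response of contestant $c$ to $y^H$.

We use the Azuma--Hoeffding inequality in this form: a sum of $T$
variables in $[-1,1]$ exceeds the sum of their conditional means by
$\rho T$ or more with probability at most $e^{-\rho^2T/2}$, and the same
bound holds for falling short by $\rho T$ or more.

When $i$ is a contestant, the judge's proposals for her form a strategy
of ${\cal B}$, which does no better than her best response. Her charge in
each stage therefore has conditional mean at most 0. She is disqualified
in the match with probability at most $e^{-\gamma^2T/128}$.

When $i$ is the judge, the sum of the two charges in a stage has
conditional mean equal to half the sum of the regrets at $y^H$. This
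exceeds $\gamma/2$. She is disqualified only if all charges in the match
add up to at most $\gamma T/4$, which has probability at most
$e^{-\gamma^2T/32}$.

Both probabilities are at most $\delta/k^2$, and she plays fewer than
$k^2$ matches. So with probability greater than $1-\delta$ she is never
disqualified, in which case her expected prize is $\theta$. Hence
$v_i(x)>(1-\delta)\theta\ge\theta-\delta$.
\end{proof}

There are two sources of hard instances. ETH for PPAD~\cite{BPR16} says
that instances of {\sc End-of-a-Line} of size $m$ require time
$2^{\tilde\Omega(m)}$. Under it, there is a constant $\gamma>0$ such that
finding a $\gamma$-Nash equilibrium of an $n\times n$ bimatrix game
requires time $n^{\log^{1-o(1)}n}$~\cite[Theorem~1.2]{R16}.

The PCP conjecture for PPAD (\cite{BPR16}; see
\cite[Conjecture~1.10]{R16}) concerns bipartite polymatrix games of
degree three with two actions per player. It says that for some
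$\epsilon_0,\delta_0>0$ it is PPAD-hard to find a profile in which all
but a $\delta_0$ fraction of the players have regret at most
$\epsilon_0$. A proof is reported in the preprint~\cite{OAI26}. Such a
game becomes a Bayesian game if the types are the two ends of a
uniformly random edge. In a $\gamma$-Nash equilibrium of that game the
polymatrix players have average regret at most $3\gamma$. By Markov's
inequality, the conjecture then makes $\gamma=\epsilon_0\delta_0/3$
PPAD-hard.

\begin{corollary}\label{cor:threshold}
Assume ETH for PPAD, fix $k\ge3$, and consider game trees with perfect
recall and constants $\epsilon>0$.
\begin{enumerate}
\item For contests with any fixed prizes, average regret at most
$\epsilon$ can be guaranteed in polynomial time if
$\epsilon>\theta-\bar w$, and cannot if $\epsilon<\theta-\bar w$.
\item For winner-takes-all games, an $\epsilon$-Nash equilibrium can be
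found in polynomial time if $\epsilon>\frac12-\frac1{2k}$, and cannot if
$\epsilon<\frac12-\frac1k$. Thus $\frac12$ is the smallest constant that
can be guaranteed for every $k$.
\item If there are two winners, each paid 1, then an $\epsilon$-Nash
equilibrium cannot be found in polynomial time for any
$\epsilon<1-\frac2k$.
\end{enumerate}
If the PCP conjecture for PPAD is assumed instead, each of the
intractable problems above is PPAD-hard.
\end{corollary}

\begin{proof}
The algorithms are those of Theorems~\ref{thm:avg}
and~\ref{thm:regret}. If the average regret at $x$ is at most
$\epsilon<\theta-\bar w$, then some player has
$v_i(x)\le\bar w+\epsilon$, and Theorem~\ref{thm:hard} applies with
$\delta=\theta-\bar w-\epsilon$. An $\epsilon$-Nash equilibrium has
average regret at most $\epsilon$. So the other two lower bounds follow
by taking the prizes $(1,0,\ldots,0)$ and $(1,1,0,\ldots,0)$.
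\end{proof}

\subsection{Solutions with Few Active Players}

We return to normal form and let $\epsilon$ be arbitrary. Choose any
pure strategy of each player as her {\em default}, and call a player
{\em active} when she plays something else. If few players can win, then
few need to be active.

\begin{theorem}\label{thm:few}
Let $w\ge1$ and $\epsilon\in(0,1)$ be rational, and consider a normal
form game in which $\sum_iu_i(s)\le w$ for all $s$. There is an
$\epsilon$-well-supported equilibrium in which the expected number of
active players is at most $10w/\epsilon$. A deterministic algorithm
finds one with $(kn)^{O(w/\epsilon)}$ non-adaptive payoff queries, in
time $(kn)^{O(w\log(kn)/\epsilon^3)}$.
\end{theorem}

\begin{proof}
Put $\alpha=\epsilon/5$ and $\Lambda=w/\alpha$. Give each player a bonus
of $\alpha$ for playing her default, and let $x$ be a Nash equilibrium of
the modified game. Then $x$ is $\alpha$-well-supported in the original
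game. Any non-default strategy used in $x$ must make up for the lost
bonus, so it has payoff at least $\alpha$. If player $i$ is active with
probability $q_i$, it follows that $u_i(x)\ge\alpha q_i$. Summing over
the players gives $\sum_iq_i\le\Lambda$.

Next we sample from $x$, as in~\cite{LMM03,BBP17}. Put
$m=\lceil\ln(8kn)/(2\alpha^2)\rceil$. Draw independent samples
$s_j^1,\ldots,s_j^m$ from each $x_j$, and let $\hat x_j$ be their
empirical distribution. For each vector of shifts
$d\in\mathbb{Z}_m^k$, the $m$ profiles
$(s_1^{l+d_1},\ldots,s_k^{l+d_k})$, $l\in\mathbb{Z}_m$, are independent
draws from $x$. The number $u_i(\hat x[a])$ is the average over $d$ of
the mean payoff of $a$ against these profiles. By convexity of the
exponential, it obeys the same bound on its moment generating function
as a single such mean~\cite{H63}. Therefore
\[
\Pr\bigl[\,|u_i(\hat x[a])-u_i(x[a])|>\alpha\,\bigr]
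\le2e^{-2m\alpha^2}\le\frac1{4kn}\enspace.
\]
So $\hat x$ is $3\alpha$-well-supported with probability at least
$\frac34$.

Call a profile a {\em candidate} if each player is uniform on a multiset
of $m$ strategies, and these multisets contain at most $2m\Lambda$
non-default entries in total. There are at most $(kn)^{2m\Lambda}$
candidates. By Markov's inequality $\hat x$ is a candidate with
probability at least $\frac12$. Hence some candidate is
$3\alpha$-well-supported.

Under any candidate the players are active independently, and the
expected number of active players is at most $2\Lambda=10w/\epsilon$. Put
$D=\lceil4e\Lambda\rceil$. The probability that $D$ or more players are
active is at most $(2\Lambda)^D/D!\le2^{-D}\le\alpha$. The algorithm is
as follows.
\begin{enumerate}
\item Query all pure profiles with at most $D$ active players. There are
at most $(kn)^D$ of them. Let $\tilde u$ agree with $u$ on these profiles
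and be zero elsewhere.
\item Output a candidate that is $4\alpha$-well-supported for
$\tilde u$.
\end{enumerate}
For every candidate $y$ and every pair $(i,a)$ we have
$0\le u_i(y[a])-\tilde u_i(y[a])\le\alpha$. So step 2 succeeds, and its
output is $5\alpha$-well-supported for $u$. Each candidate can be tested
by summing over the queried profiles, which gives the time bound.
\end{proof}

For small $\epsilon$, the number of queries must be exponential in
$w/\epsilon$. There is a constant $\epsilon_1>0$ such that finding an
$\epsilon_1$-Nash equilibrium of a game with $k$ players and two
strategies each takes $2^{\Omega(k)}$ queries~\cite[Corollary~1.9]{R16}.
Take $k=\lfloor\epsilon_1w/\epsilon\rfloor$ and multiply the payoffs by
$w/k$.

Under ETH for PPAD, quasi-polynomial time is also necessary for small
constant $\epsilon$, even with three players and one winner. This
follows from the one-stage construction of~\cite{BCIKMP10}. Given a
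bimatrix game $(U_1,U_2)$, let player 3 choose a pair $(a_1',a_2')$. For
$c=1,2$, let player $c$ win with probability $\frac13-\frac16\Delta_c$,
where $\Delta_c$ is the increase in $U_c$ when $a_c$ is replaced by
$a'_c$. Otherwise player 3 wins. Then $v_1,v_2\ge\frac13$, and
$v_3-\frac13$ is one sixth of the sum of the two regrets in the bimatrix
game. The payoffs sum to 1, so an $\epsilon$-Nash equilibrium yields an
$18\epsilon$-Nash equilibrium of $(U_1,U_2)$.

\section{Conclusions}

In winner-takes-all games, additional players push the guarantee for
constant support towards 1, but they never push the guarantee for
polynomial time above $\frac12$. The strategies that achieve this are
mixtures of Gibbs responses, and no linear program is needed to find
them. For game trees, under ETH for PPAD, the constant $\frac12$ is
optimal, and with a second winner no constant below 1 works for all $k$.

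We have not determined the threshold for the largest regret at a fixed
$k$, which for winner-takes-all trees we place between
$\frac12-\frac1k$ and $\frac12-\frac1{2k}$. Also, the proof of
Theorem~\ref{thm:hard} needs strategies that react to the public
history. The normal form of that contest is exponentially large, so the
proof does not carry over to games given by a table.

\end{document}
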